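# How Many Hypotheses Must a Maximum Expected F-Score Decoder Evaluate?

Claude

*Autonomous unpublished manuscript*

## Abstract

For $n$ independent binary labels, a hypothesis of maximum expected F-score can be found by evaluating $n+1$ candidates. We ask how far this number can be reduced by decoders that know the ranking of the labels and learn about the model by evaluating hypotheses. We show that the candidates can all tie, and that their scores can fall in any prescribed order. For large $n$, a deterministic exact decoder that receives exact scores of candidates needs at least $n$ of the $n+1$ evaluations. If a loss of $\varepsilon$ is allowed, $O(\min\{N,\varepsilon^{-1/3}\})$ evaluations suffice on sequences of length at most $N$. This rate is optimal for randomized decoders that evaluate candidates exactly. It is also optimal for deterministic decoders that evaluate arbitrary hypotheses up to a small error.

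## 1 Introduction

### 1.1 Motivation and Scope

Jansche (2007) decodes a model with independent labels in two stages. An inner maximization, solved in closed form, leaves $n+1$ candidate hypotheses. An outer maximization then evaluates every one of them. Later exact algorithms have made the evaluations cheaper, but still scan a linear number of candidates in the worst case (Section 5).

The scan looks wasteful. If the expected F-score is replaced by a ratio of expectations, the candidates' scores rise and then fall, and bisection finds the best one. One might expect the true scores to behave in the same way.

They do not. The fluctuations of the denominator are enough to produce every possible ordering of the candidates (Section 2). They can produce only a limited number of peaks of a given height, however, and this leads to an approximate decoder whose number of evaluations does not grow with $n$ (Section 3). Section 4 gives matching lower bounds. Our bounds count evaluations. They do not bound the running time of algorithms that work directly on the probabilities.

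### 1.2 Background and Notation

The labels $y_1,\dots,y_n\in\{0,1\}$ are independent, with $\Pr(y_i=1)=p_i$ and $q_i=1-p_i$. We number them so that $p_1\ge\dots\ge p_n$, and call such a vector $p$ a *model*. Let $T=\sum_i y_i$, $\mu=\mathrm E[T]$ and $A_m=y_1+\dots+y_m$. The *weight* of a hypothesis $z\in\{0,1\}^n$ is its number of ones. For $z$ of weight $m$,
$$F(z,y)=\frac{(1+\beta)\,z\cdot y}{m+\beta T},\qquad 0/0=1.$$
The parameter $\beta>0$ is fixed throughout. Constants, including those implicit in asymptotic notation, depend only on $\beta$.

The *candidate* $z^{(m)}$ selects the first $m$ labels. Its expected F-score is
$$f_0=\prod_i q_i,\qquad f_m=(1+\beta)\,\mathrm E\Big[\frac{A_m}{m+\beta T}\Big]\quad(1\le m\le n).\tag{1}$$
The ranking principle (Lewis, 1995; Jansche, 2007, Theorem 1) states that
$$\mathrm E[F(z,\cdot)]\le f_m\quad\text{for every $z$ of weight $m$.}\tag{2}$$
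Subtracting in (1) gives, for $1\le m<n$ and $d=m+\beta T$,
$$f_{m+1}-f_m=(1+\beta)\,\mathrm E\Big[\frac{y_{m+1}-A_m/d}{d+1}\Big].\tag{3}$$

We also use the *gaps* $x_m=p_m-p_{m+1}$ for $0\le m\le n$, where $p_0=1$ and $p_{n+1}=0$. They are nonnegative and sum to one, so the models form a simplex with facets $x_m=0$.

### 1.3 Counting Evaluations

A decoder knows $n$ and the ranking. It makes adaptive calls to an evaluation subroutine, and all other computation is free. We consider two subroutines.

1. **Exact candidate evaluation.** A call names $m$ and returns the real number $f_m$.
2. **Inexact general evaluation.** A call names any hypothesis $z$ and returns an arbitrary number within $\eta$ of $\mathrm E[F(z,\cdot)]$. Here the decoder is also told $\mu$.

Jansche's Algorithm 1 uses the first. The output may be any hypothesis. It is *$\varepsilon$-optimal* if its expected F-score is at least $\max_m f_m-\varepsilon$.

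## 2 Exact Inference

### 2.1 Problem Statement

The scores need not be unimodal even if we ignore the empty hypothesis. For $\beta=1$ and $p=(1,\frac49,\frac49)$ we have $(f_1,f_2,f_3)\approx(0.7366,0.7342,0.7469)$. Ties occur as well: for $\beta=1$ and $p=(2t,t)$ with $t=(15-\sqrt{129})/16$, all three candidates have the same score. Both examples are instances of a general fact.

**Theorem 1.** *For every $n\ge1$ there is a $\gamma>0$ with the following property. For every $w\in[0,\gamma]^{n+1}$ there are a model with $1>p_1>\dots>p_n>0$ and a number $v$ such that $f_m=v+w_m$ for all $0\le m\le n$.*

Thus every ordering of the candidates occurs, with any pattern of ties. In particular, a deterministic exact decoder that only compares the candidates' scores with one another must evaluate all $n+1$. If it skipped one on a model with distinct scores, we could make that candidate the best or the worst without changing any comparison.

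A decoder that sees the real values has more information, but it gains almost nothing.

**Theorem 2.** *For all sufficiently large $n$, every deterministic decoder that uses exact candidate evaluation and always returns an optimal hypothesis makes at least $n$ calls on some model of length $n$.*

### 2.2 Equal Probabilities

The starting point is that a candidate which separates two equally likely labels can always be improved. The following quantitative form is proved in Appendix A.

**Lemma 1.** *If $1\le m<n$ and $p_m=p_{m+1}$, then*
$$\max\{f_{m-1},f_{m+1}\}-f_m\ \ge\ \frac{\beta^2\,p_m}{(1+\beta)^3n^4}\sum_{i\ne m}p_iq_i.$$

**Lemma 2.** *If $0\le m\le n$ and $x_m=0$, then $f_m<\max_j f_j$.*

*Proof.* If $m=0$, then $p_1=1$ and $f_0=0<f_1$.

Suppose $m\ge1$ and $p_m=0$, which includes the case $m=n$. If $p=0$, then $f_0=1>f_m$. Otherwise $m\ge2$, and $A_m=A_{m-1}$ is positive with positive probability, so $f_{m-1}>f_m$.

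If $p_m=p_{m+1}=1$, then $A_j=j$ for $j=m,m+1$, and $j/(j+\beta T)$ is strictly increasing in $j$. So $f_{m+1}>f_m$.

In the remaining case $0<p_m=p_{m+1}<1$, and the bound of Lemma 1 is positive. □

### 2.3 Equal Scores

The theorem of Knaster, Kuratowski and Mazurkiewicz (1929) concerns closed subsets $C_m$ of a simplex, one for each vertex. If every face is covered by the sets belonging to its vertices, then the sets have a common point. We use it in this form.

**Lemma 3.** *Let continuous functions $g_m$ be given on a simplex, one for each facet $x_m=0$. Suppose that $g_m<\max_jg_j$ on the facet $x_m=0$, for every $m$. Then all the $g_m$ are equal at some interior point.*

*Proof.* Let $C_m$ be the set where $g_m$ is maximal. Every point lies in some $C_m$, and then $x_m>0$ at that point. Hence the covering condition holds, and a common point has all $x_m>0$. □

*Proof of Theorem 1.* By Lemma 2 and compactness there is a $\gamma>0$ such that $\max_jf_j-f_m\ge2\gamma$ on the facet $x_m=0$, for every $m$. Apply Lemma 3 to $g_m=f_m-w_m$. □

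### 2.4 Perturbing the Model

It is convenient to move the partial sums of $p$ rather than its entries. For $s\in\mathbb R^n$ put $s_0=0$ and $\delta_i(s)=s_i-s_{i-1}$. A dot denotes the derivative at $p$ in the direction $\delta(s)$. Define
$$Z=\sum_{m=1}^{n-1}x_m|s_m|,\qquad \omega_r(j)=\mathrm E\big[(j+\beta T)^{-r}\big].$$
In these coordinates $s_j$ acts mainly on $f_j$, as the next lemma shows. Its proof is in Appendix B.

**Lemma 4.** *For $z$ of weight $j\ge1$ and $r=1,2$, the partial derivatives of order $r$ of $\mathrm E[F(z,\cdot)]$ with respect to $p$ are $O(\omega_r(j))$. Moreover, at any model with $p_1<1$,*
$$\dot f_j=B_js_j+O\big(\omega_1(j)|s_n|+\omega_2(j)Z\big)\qquad(1\le j<n),\tag{4}$$
$$\dot f_n=B_ns_n+O(Z/n^2),\tag{5}$$
$$\frac{\dot f_0}{f_0}=-\sum_{m=1}^{n-1}\frac{x_ms_m}{q_mq_{m+1}}-\frac{s_n}{q_n}.\tag{6}$$
*The coefficients do not depend on $s$. They satisfy $B_j\ge\max\{1/n,\omega_1(j)\}$ for $j<n$, and $B_n\ge1/((1+\beta)n)$.*

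### 2.5 At Most One Evaluation Can Be Saved

*Proof of Theorem 2.* Let $p$ be the model given by Theorem 1 for $w=0$.

*The probabilities are small.* From (1), and from Jensen's inequality for $f_1$,
$$f_0\le e^{-\mu},\qquad \frac{\mu}{n}\le f_n\le\frac{(1+\beta)\mu}{n},\qquad f_1\ge\frac{p_1}{1+\mu}.\tag{7}$$
The three scores are equal. Hence $\mu e^\mu\le n$, so $\mu\le\log n$, and then $p_1=O((\log n)^2/n)$.

*Any $n$ of the $n+1$ gradients are linearly independent.* Suppose $\dot f_j=0$ for all $j\ne m$, and put $Y=Z+|s_n|$. Since all gaps are positive, it suffices to show that $Y=0$.

We have $\omega_2(j)\le\omega_1(j)\le B_j$, so (4) gives $|s_j|=O(Y)$ for $1\le j<n$ with $j\ne m$. These indices therefore contribute at most $O(p_1Y)=o(Y)$ to $Z$.

- If $m\in\{0,n\}$, this means that $Z=o(Y)$. Whichever of (5) and (6) is available gives $|s_n|=O(Z)$.
- If $0<m<n$, then (5) gives $|s_n|=o(Y)$, after which (6) gives $x_m|s_m|=o(Y)$.

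In both cases $Y=o(Y)$, uniformly in $m$ and $s$. So $Y=0$ for large $n$.

*The decoder cannot stop early.* Suppose it makes fewer than $n$ calls on $p$ and returns a hypothesis of weight $m$. Choose a set $I$ of exactly $n-1$ indices containing all the calls. By the implicit function theorem there is a smooth curve of models through $p$, with nonzero tangent, on which every $f_j$ with $j\in I$ is constant.

The decoder returns the same hypothesis along this curve. By (2), each difference $f_m-f_j$ is nonnegative on the curve. It vanishes at $p$, so its derivative along the curve vanishes there. Thus all $n+1$ derivatives $\dot f_j$ are equal. Those in $I$ are zero, so all are zero, contradicting linear independence. □

## 3 Faster Inexact Inference

### 3.1 Problem Statement

We now allow a loss of $\varepsilon\in(0,1)$ and consider sequences of length $n\le N$. Put
$$K=\min\{N,\varepsilon^{-1/3}\}.$$

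**Theorem 3.** *Algorithm 1 below is deterministic and returns an $\varepsilon$-optimal hypothesis after $O(K)$ calls. This holds with exact candidate evaluation, and also with inexact general evaluation when $\eta\le\varepsilon/32$.*

### 3.2 Near-Concavity

Multiplying by the expected denominator makes the scores almost concave. The proof is deferred to Appendix C.

**Lemma 5.** *Let $H_m=(m+\beta\mu)f_m$ and $\Lambda=24\beta(1+\beta)$. For $2\le m<n$,*
$$H_{m+1}-2H_m+H_{m-1}\le\Lambda/m^2.$$

Let $1\le i<j<l\le n$. By Lemma 5, $H_m-\Lambda m^2/(2i^2)$ is concave on the integers of $[i,l]$. Write down concavity at $j$ and divide by $j+\beta\mu\ge i$. This gives
$$f_j\ge\lambda f_i+(1-\lambda)f_l-\frac{\Lambda(l-i)^2}{8i^3},\tag{8}$$
where
$$\lambda=\frac{l-j}{l-i}\cdot\frac{i+\beta\mu}{j+\beta\mu},\qquad 1-\lambda=\frac{j-i}{l-i}\cdot\frac{l+\beta\mu}{j+\beta\mu}.$$
A valley of depth $\varepsilon$ near index $i$ therefore needs width of order $\sqrt{\varepsilon i^3}$. This is the source of the exponent $1/3$.

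### 3.3 Restricting the Range

For $m\ge1$ and $\mu>0$,
$$f_m\le(1+\beta)\min\Big\{\frac{\mu}{m},\ \frac{2m}{\beta\mu}\Big\}.$$
The first bound follows from $A_m\le T$. For the second, use $A_m/(m+\beta T)\le 2m/(\beta(1+T))$ and
$$\mathrm E\Big[\frac1{1+T}\Big]=\int_0^1\prod_i(1-p_it)\,dt\le\frac1\mu.$$

Under either subroutine the decoder has a number $\hat\mu\in[\mu,(1+\beta)\mu]$. It is either told $\mu$, or it takes $\hat\mu=nf_n$ by (7), whose inequalities hold for every model. Every $m\ge1$ with $f_m>\varepsilon$ then lies in
$$J=\Big[\frac{\varepsilon\beta\hat\mu}{2(1+\beta)^2},\ \frac{(1+\beta)\hat\mu}{\varepsilon}\Big].$$
Only $O(\log(2/\varepsilon))$ dyadic blocks $[a,2a]$ with $a\ge1$ meet $J$.

### 3.4 Searching the Cells

**Algorithm 1** Approximate Outer Maximization. Answers are cached.

```
 1: evaluate candidate 0, and determine J
 2: for a = 1, 2, 4, ... with a ≤ n and [a, 2a] meeting J do
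 3:    ℓ ← max(1, min(a, floor(sqrt(ε a³ / (2Λ)))))
 4:    cover [a, min(2a, n)] by O(a/ℓ) integer cells of length at most ℓ
 5:    for each cell [lo, hi] do
 6:       while hi − lo > max(2, ε a / (2(1+β))) do
 7:          t ← floor((hi − lo)/3);  i ← lo + t;  j ← hi − t
 8:          evaluate candidates i and j
 9:          if answer(i) ≥ answer(j) then hi ← j else lo ← i
10:       evaluate those of lo, lo+1, lo+2 that are at most hi
11: return the evaluated candidate with the largest answer
```

*Proof of Theorem 3.* If $\max_mf_m\le\varepsilon$, every output is acceptable. Otherwise a maximizer $m^*$ is $0$ or lies in a cell. We claim that some evaluated candidate is $\varepsilon/2$-optimal. Line 11 then loses at most a further $2\eta$, which proves correctness.

The claim is clear for $m^*=0$. Suppose that line 9 discards $m^*$ from its cell, say with $i<j<m^*$. The error term of (8) is at most $\varepsilon/16$ by the choice of $\ell$. The coefficient of $f_{m^*}$ in (8) is at least $1/4$, because each of its two factors is at least $1/2$. Also $f_j-f_i\le2\eta\le\varepsilon/16$. Therefore $f_{m^*}-f_i\le\varepsilon/2$. The case $m^*<i<j$ is the same with the roles of $i$ and $j$ exchanged; the second factor is again at least $1/2$, since all three indices lie in $[a,2a]$.

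Suppose instead that $m^*$ survives until line 10. Either it is evaluated there, or $m^*-\mathit{lo}\le\varepsilon a/(2(1+\beta))$. By (3), $|f_{m+1}-f_m|\le(1+\beta)/m$, so in the latter case $\mathit{lo}$ is $\varepsilon/2$-optimal. This proves the claim.

Each round shrinks the interval by a factor of at most $4/5$, so a cell costs $O(1+\log\min\{\ell,1/\varepsilon\})$ calls. Put $R=\varepsilon^{-1/3}$.

- A block with $a\le R$ costs $O(a)$. These blocks cost $O(R)$ together.
- For $R<a\le1/\varepsilon$ we have $\ell=\Theta((a/R)^{3/2})$. The block costs $O\big(R\,(R/a)^{1/2}(1+\log(a/R))\big)$, and these costs sum to $O(R)$.
- For $a>1/\varepsilon$ we have $\ell=\Theta(a)$. These blocks cost $O(\log^2(2/\varepsilon))=O(R)$ together.

Caching also limits the number of calls to $n+1$. □

## 4 Matching Lower Bounds

### 4.1 Problem Statement

**Theorem 4.** *There are positive constants $c,C,K_0$ such that the following hold whenever $K\ge K_0$.*

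*(a) Suppose a randomized decoder uses exact candidate evaluation and is $\varepsilon$-optimal with probability at least $2/3$ on every model of length at most $N$. Then it makes at least $cK$ calls in the worst case.*

*(b) Suppose a deterministic decoder uses inexact general evaluation with $\eta\ge CK^{-4}$ and is always $\varepsilon$-optimal on models of length at most $N$. Then it makes at least $cK$ calls in the worst case.*

For $N\ge\varepsilon^{-1/3}$, part (b) matches Theorem 3 throughout the range $C\varepsilon^{4/3}\le\eta\le\varepsilon/32$.

In the rest of this section $n=2k$ is large. We construct a model on which half of the candidates tie, and then raise one of them by $\Theta(n^{-3})$ without the decoder noticing.

### 4.2 A Flat Model

Let $\nu=\beta/(4(1+\beta))$, and fix the first half of the probabilities:
$$p_i=1-\nu(1+i/k)\qquad(1\le i\le k).$$
They lie in $[1-2\nu,1-\nu)$, which is above $1/2$, and consecutive ones differ by $2\nu/n$. The remaining probabilities range over a simplex $\Sigma$ with facets $x_m=0$ for $k\le m\le n$.

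If $1\le j<n$ and $p_{j+1}\ge1-2\nu$, then
$$f_{j+1}-f_j\ge\frac{2\nu}{(1+\beta)n}.\tag{9}$$
To see this, use $(1+\beta)A_j\le j+\beta T$ in (3) and put $e=j+1+\beta(T-y_{j+1})$. Since $\beta p_{j+1}\ge2\nu(2+\beta)$ and $q_{j+1}\le2\nu$,
$$f_{j+1}-f_j\ge\mathrm E\Big[\frac{\beta p_{j+1}}{e+\beta}-\frac{q_{j+1}}e\Big]\ge2\nu\,\mathrm E\Big[\frac{2+\beta}{e+\beta}-\frac1e\Big]\ge2\nu\,\mathrm E\Big[\frac1{e+\beta}\Big].$$
Finally, $e+\beta\le(1+\beta)n$.

**Lemma 6.** *There is a constant $c_0>0$ such that, for $k\le m\le n$, on the facet $x_m=0$ of $\Sigma$ we have $\max_{k\le j\le n}f_j\ge f_m+c_0/n^3$.*

*Proof.* For $m=k$ use (9). Let $m>k$ and $\theta=1/(16(1+\beta)^2)$.

Suppose $p_m\le\theta$, which includes the case $m=n$. We have $\mathrm E[A_{m-1}]\ge n/4$ and $n/2\le m+\beta T\le(1+\beta)n$. Hence (3) gives
$$f_{m-1}-f_m\ge\frac{1+\beta}{n}\Big(\frac1{4(1+\beta)^2}-2\theta\Big)=\frac1{8(1+\beta)n}.$$

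If $p_m>\theta$, apply Lemma 1 with $\sum_{i\le k}p_iq_i\ge k\nu/2$. □

By Lemma 3 there is a model $p^0\in\Sigma$ with $f_k=\dots=f_n=v$. By (9), the candidates $1\le j<k$ have scores at most $v-\Omega(1/n)$, and $v=\Omega(1)$. Also $f_0\le2^{-k}$.

The gaps of $p^0$ are not too small. For $k\le m\le n$, changing a single probability by $x_m$ moves $p^0$ to the facet $x_m=0$ of $\Sigma$. By Lemma 4 this changes each of $f_k,\dots,f_n$ by $O(x_m/n)$. Comparison with Lemma 6 gives a constant $c_1>0$ with
$$x_m(p^0)\ge c_1/n^2\qquad(k\le m\le n).$$

### 4.3 Hiding a Peak

Let $\sigma=\min\{c_1,\nu^4\}/8$ and $p(s)=p^0+\delta(s)$. For $1\le b\le k-2$ consider the box
$$|s_b|\le\frac{\nu}{4n},\qquad|s_n|\le n^{-5/2},\qquad|s_j|\le\frac{\sigma}{n^2}\quad(j\ne b,n).\tag{10}$$
For $1\le m<n$ the gap $x_m$ changes by $2s_m-s_{m-1}-s_{m+1}$, and $x_n$ changes by $s_n-s_{n-1}$. So throughout the box $p(s)$ is a model with positive gaps, all $q_i\ge\nu$, and $\nu/n\le x_b\le3\nu/n$.

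The first $k$ probabilities remain above $1/2$. By Hoeffding's inequality $T\ge n/8$ except with exponentially small probability, so $\omega_r(j)=O(n^{-r})$ for all $j\ge1$. Along the segment from $0$ to $s$ we have $Z=O(n^{-2})$. Integrating (4) and (5) along it yields
$$f_j(p(s))-f_j(p^0)=\bar B_js_j+O(|s_n|/n+n^{-4}),\qquad\bar B_j\ge1/n\quad(1\le j<n),\tag{11}$$
$$f_n(p(s))-f_n(p^0)=\bar B_ns_n+O(n^{-4}),\qquad\bar B_n\ge1/((1+\beta)n).\tag{12}$$

With exact evaluation it is not enough for the other scores to change very little, since any change could reveal the peak. We keep all but one of them exactly fixed.

**Lemma 7.** *For each $1\le b\le k-2$ there is a model $p^b$ such that $f_{b+k}(p^b)=v+\sigma/(2n^3)$, $f_b(p^b)<v$, and $f_j(p^b)=f_j(p^0)$ for every other $j\in\{0,\dots,n\}$.*

*Proof.* On the box (10) define
$$G_b(s)=\log f_0(p^0)-\log f_0(p(s)),$$
$$G_j(s)=f_j(p(s))-f_j(p^0)-\frac{\sigma}{2n^3}\,\mathbf 1[j=b+k]\qquad(1\le j\le n,\ j\ne b).$$
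We check that $G_j$ has the sign of $s_j$ on the two faces where $|s_j|$ is largest.

- For $j\ne b,n$, the main term of (11) has size at least $\sigma/n^3$, and the error is $O(n^{-7/2})$.
- For $j=n$, the main term of (12) has size $\Omega(n^{-7/2})$, and the error is $O(n^{-4})$.
- For $j=b$, integrate (6). The term $m=b$ has size at least $\nu^2/(4n^2)$. The others total at most $\sigma/(\nu^2n^2)+n^{-5/2}/\nu$, which is smaller because $\sigma\le\nu^4/8$.

The Poincaré–Miranda theorem (see Kulpa, 1997) states that a continuous map on a box with these sign conditions has a zero. Let $p^b=p(s)$ at such a zero. Since $\sum_i|\delta_i(s)|=O(1/n)$, Lemma 4 shows that $f_b$ has changed by $O(n^{-2})$. It is therefore still below $v$. □

*Proof of Theorem 4(a).* Let $n$ be the largest even integer not exceeding $\min\{N,(\sigma/(4\varepsilon))^{1/3}\}$. Then $n=\Theta(K)$ and $\varepsilon\le\sigma/(4n^3)$. By (2), every $\varepsilon$-optimal hypothesis for $p^b$ has weight $b+k$.

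Suppose the decoder makes at most $Q$ calls. Fix its random choices and run it on $p^0$. Its calls meet at most $Q$ of the disjoint pairs $\{b,b+k\}$. For all other $b$ it behaves on $p^b$ exactly as on $p^0$, and it succeeds for at most one of them. Averaging over $b$ and the random choices gives $(Q+1)/(k-2)\ge2/3$. □

### 4.4 Arbitrary Hypotheses

*Proof of Theorem 4(b).* Choose $n$ as above, and answer every call with its exact value under $p^0$. Suppose the decoder makes fewer than $k-2$ calls and returns a hypothesis of weight $m$.

Consider vectors $s$ supported on $\{k+1,\dots,n-1\}\setminus\{m\}$. They form a space of dimension at least $k-2$. For each evaluated $z$, require the derivative of $\mathrm E[F(z,\cdot)]$ at $p^0$ in the direction $\delta(s)$ to vanish. These linear equations have a nonzero solution. Scale it, changing its sign if necessary, so that $s_a=\max_j|s_j|=\sigma/n^2$ for some $a$.

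This $s$ lies in the box (10), and $s_n=0$, so $\mu$ is unchanged. All second derivatives of the evaluated scores are $O(n^{-2})$: for $z\ne0$ by Lemma 4, and for $z=0$ because they are at most $2^{2-k}$. Since $\sum_i|\delta_i(s)|=O(1/n)$, Taylor's theorem shows that each evaluated score changes by $O(n^{-4})$. For a suitable $C$, the answers given are therefore valid for $p(s)$ as well.

By (11), $f_a(p(s))\ge v+\sigma/n^3-O(n^{-4})$. On the other hand $f_m(p(s))\le v+O(n^{-4})$. For $m\ge1$ this follows from $s_m=0$ and (11) or (12), and for $m=0$ from $f_0\le2^{-k}$. By (2), the output is not $\varepsilon$-optimal for $p(s)$. □

### 4.5 Counting Peaks

The same rate describes the scores themselves, with no reference to a decoder. Say that a model has $r$ *$\varepsilon$-separated peaks* if there are indices $i_1<j_1<i_2<\dots<j_{r-1}<i_r$ with $f_{j_t}<\min\{f_{i_t},f_{i_{t+1}}\}-\varepsilon$ for all $t<r$.

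**Corollary 5.** *For $K$ above a constant, the largest number of $\varepsilon$-separated peaks in a model of length at most $N$ is $\Theta(K)$.*

*Proof.* If $r\ge2$, every peak has score above $\varepsilon$, so it is $0$ or lies in a cell of Algorithm 1. By (8), no cell contains two peaks. The count in Section 3.4 shows that there are $O(K)$ cells.

Conversely, take an even $n=\Theta(K)$ with $n\le N$ and $\varepsilon<c_0/(2n^3)$. Let $w_k,\dots,w_n$ alternate between $c_0/(2n^3)$ and $0$. By Lemma 6, we can apply Lemma 3 to $f_m-w_m$ on $\Sigma$. The resulting model has at least $k/2$ peaks. □

## 5 Conclusion and Related Work

For long sequences, a deterministic exact decoder that evaluates candidates can save at most one of Jansche's $n+1$ evaluations. With tolerance $\varepsilon$, the number needed is $\Theta(\min\{N,\varepsilon^{-1/3}\})$ in both settings of Theorem 4. We have not settled the case in which arbitrary hypotheses are evaluated with infinite precision, nor the randomized version of Theorem 4(b).

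The reduction to $n+1$ candidates goes back to Lewis (1995). Chai (2005) evaluates them all in cubic time, and Ye et al. (2012) do so in quadratic time for rational $\beta$ (their $\beta^2$). Dembczyński et al. (2011) keep the outer maximization while allowing dependent labels. Dai and Li (2023) give a sufficient condition for stopping the scan early, which shortens it on favorable inputs. Wang and Dai (2025) approximate $f_m$, for $\beta=1$, by $2\sum_{i\le m}p_i/(m+\mu+1)$, with error at most $2/(m+\mu)$. Their approximation is unimodal in $m$, so the valleys constructed here lie within its error term. We know of no earlier lower bound on the number of evaluations under independence.

The closest earlier construction is that of Zhang (2026), who makes all supersets of a fixed label set tie in order to bound the dimension of convex surrogates for the $F_1$ loss. His distribution has dependent labels, with marginals tuned separately for each value of $T$. That freedom is absent here, where $n$ parameters must control $n+1$ scores. Indeed, by Lemma 2, an optimal candidate for independent labels never separates equal probabilities.

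Several of our tools are borrowed. The use of a covering theorem to equalize values follows the pattern of envy-free division (see Su, 1999). Appendix A is a single-sign-change argument of the kind developed by Karlin (1968). The search within a cell resembles one-dimensional methods for convex functions with noisy values (Agarwal et al., 2011). The arguments by indistinguishable inputs are standard in information-based complexity (Traub et al., 1988).

## Appendix A Proof of Lemma 1

By continuity we may assume $0<p_i<1$ for all $i$. For $1\le t\le n$ put
$$\pi_i(t)=\Pr(y_i=1,T=t),\qquad d_t=m+\beta t,\qquad\kappa(t)=d_t-\sum_{i\le m}\frac{\pi_i(t)}{\pi_m(t)}.$$

We first show that each ratio $\pi_i/\pi_m$ with $i<m$ is non-increasing. Let $r$ be the probability mass function of $T-y_i-y_m$. Then
$$\pi_m(t)=p_m\big[q_i\,r(t-1)+p_i\,r(t-2)\big],\qquad\pi_i(t)-\pi_m(t)=(p_i-p_m)\,r(t-1).$$
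A sum of independent Bernoulli variables has a log-concave mass function, by Newton's inequalities. So $r(t-2)/r(t-1)$ is non-decreasing, from $0$ at $t=1$ to $\infty$ at $t=n$. Since $p_i\ge p_m$, the assertion follows.

Consequently $\kappa(t+1)-\kappa(t)\ge\beta$. Also $\kappa(n)=\beta n>0$. Let $\tau=1$ if $\kappa(1)\ge0$, and otherwise let $\tau$ be the zero of the piecewise linear interpolant of $\kappa$. In both cases $\tau\in[1,n]$ and
$$\kappa(t)(t-\tau)\ge\beta(t-\tau)^2\qquad(1\le t\le n).$$

Put $\varphi_j=f_j/(1+\beta)$ for $j\ge1$ and $\varphi_0=0$. Since $\pi_{m+1}=\pi_m$, subtraction in (1) gives
$$U:=\varphi_{m+1}-\varphi_m=\sum_t\frac{\pi_m(t)\kappa(t)}{d_t(d_t+1)},\qquad V:=\varphi_m-\varphi_{m-1}=\sum_t\frac{\pi_m(t)\kappa(t)}{d_t(d_t-1)}.$$
Let $d_\tau=m+\beta\tau$ and $\lambda=(d_\tau-1)/(d_\tau+1)\in(0,1)$. Then
$$U-\lambda V=\sum_t\frac{2\beta\,\pi_m(t)\,\kappa(t)(t-\tau)}{d_t(d_t-1)(d_t+1)(d_\tau+1)}\ge\frac{2\beta^2}{(1+\beta)^4n^4}\sum_t\pi_m(t)(t-\tau)^2.$$
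The last sum equals $p_m\,\mathrm E[(T-\tau)^2\mid y_m=1]$, which is at least $p_m\sum_{i\ne m}p_iq_i$. Hence
$$\max\{U,-V\}\ge\frac{U-\lambda V}{2}\ge\frac{\beta^2p_m}{(1+\beta)^4n^4}\sum_{i\ne m}p_iq_i.$$
Multiply by $1+\beta$, and use $f_0\ge0$ when $m=1$. □

## Appendix B Proof of Lemma 4

The expected score is affine in each $p_i$. Its derivatives with respect to distinct coordinates are expectations of the corresponding finite differences of $F$.

Write $F=\psi(z\cdot y,T)$ with $\psi(a,t)=(1+\beta)a/(j+\beta t)$. Let $T'$ count the ones outside the positions being differentiated. For $0\le a\le j$ and $t\ge T'$, the partial derivatives of $\psi$ of order $r\in\{1,2\}$ are $O((j+\beta T')^{-r})$. So are the finite differences. Since $j+\beta T\le(1+2\beta)(j+\beta T')$, the first assertion follows.

Writing $\partial_i=\partial/\partial p_i$, the directional derivative is
$$\sum_{m=1}^{n-1}s_m(\partial_m-\partial_{m+1})+s_n\partial_n.$$
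Let $F_{10}$ and $F_{01}$ be the values of $F(z^{(j)},y)$ with $(y_m,y_{m+1})$ set to $(1,0)$ and $(0,1)$. Expanding in $p_m$ and $p_{m+1}$ gives
$$(\partial_m-\partial_{m+1})f_j=\mathrm E[F_{10}-F_{01}]-x_m\,\partial_m\partial_{m+1}f_j.$$
The expectation vanishes unless $m=j$. In that case it equals
$$B_j=\mathrm E\Big[\frac{1+\beta}{j+\beta+\beta T'}\Big],\qquad T'=T-y_j-y_{j+1}.$$
The denominator is at most $(1+\beta)\min\{n,\,j+\beta T\}$, which gives the stated bounds on $B_j$. Together with the first assertion, this proves (4).

For $j=n$ no expectation term occurs, and $\omega_2(n)\le n^{-2}$. With $T'=T-y_n$,
$$B_n=\partial_nf_n=\mathrm E\Big[\frac{(1+\beta)n}{(n+\beta T')(n+\beta T'+\beta)}\Big]\ge\frac1{(1+\beta)n}.$$
This proves (5). Equation (6) follows from $\partial_i\log f_0=-1/q_i$. □

## Appendix C Proof of Lemma 5

Let $u_j=A_j/(j+\beta T)$, so that
$$\frac{H_j}{1+\beta}=\mathrm E\big[A_j+\beta(\mu-T)u_j\big].$$
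Write $\Delta^2$ for the second difference in $j$ at $j=m$, and put $d=m+\beta T$. Then $\Delta^2A=y_{m+1}-y_m$ and
$$\Delta^2u=\frac{y_{m+1}-y_m}{d+1}-2Y,\qquad Y=\frac{y_m}{d^2-1}-\frac{A_m}{d^3-d}.$$
Therefore
$$\frac{\Delta^2H}{1+\beta}=(m+1+\beta\mu)\,\mathrm E\Big[\frac{y_{m+1}-y_m}{d+1}\Big]+2\beta\operatorname{Cov}(T,Y).$$
Condition on the labels other than $y_m$ and $y_{m+1}$. The first expectation is then seen to be $p_{m+1}-p_m$ times a positive number, so it is at most zero. It remains to show that $\operatorname{Cov}(T,Y)\le12/m^2$.

Let $\nabla_iY$ be the value of $Y$ at $y_i=1$ minus its value at $y_i=0$. By independence,
$$\operatorname{Cov}(T,Y)=\sum_ip_iq_i\,\mathrm E[\nabla_iY]=\sum_iq_i\,\mathrm E[y_i\nabla_iY].$$
Fix $y$ and an index $i$ with $y_i=1$. Clearing $y_i$ changes $d$ to $e=d-\beta\ge m$, and changes $A_m$ to some $A'\le\min\{A_m,e,T-1\}$.

The first term of $Y$ contributes at most $0$ to $\nabla_iY$ if $i\ne m$. It contributes at most $1/(m^2-1)\le4/(3m^2)$ if $i=m$.

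For the second term, let $g(e)=1/(e^3-e)$. This function is convex and decreasing, with $|g'(e)|\le5/e^4$ for $e\ge2$. The contribution is at most
$$A'\big(g(e)-g(e+\beta)\big)\le5\beta A'/e^4.$$
This vanishes if $T=1$. If $T\ge2$, there are $T\le2(T-1)\le2e/\beta$ indices with $y_i=1$, and their contributions total at most $10/e^2\le10/m^2$.

Hence $\operatorname{Cov}(T,Y)\le(4/3+10)/m^2\le12/m^2$. □
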